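# Safety factors and the approximability of the worst case in meshed gas networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust gas transport requires a worst case evaluation over uncertain demands and pressure loss coefficients. In meshed networks this problem is non-convex, and the scenario of largest friction need not be the worst one. We determine how well the worst case can be approximated in passive networks whose entries have prescribed pressures, for every pipe law with exponent $r\ge1$.

Let each coefficient deviate from its midpoint by at most a fraction $\eta$, and let $L$ be the logarithm of the ratio of total injection to smallest positive demand. We prove that the worst-case drop in squared pressure exceeds the drop in one reference scenario by at most an explicit factor. For $\eta\le1/2$, this factor is $1+O(\eta\sqrt{1+L}+\eta^2(1+L))$, whatever the topology and the pipe sizes. For small $\eta$, both terms are necessary, and the coefficient of $L$ is sharp up to a factor $1+O(\eta)$. For fixed rational $\eta$ and $r$, we further prove that approximation within a small constant times $L$ is NP-hard. One simulation is thus an optimal polynomial-time worst case evaluation up to a constant factor, unless P = NP.

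As applications, we reduce robust design with a common entry pressure to one nominal problem with a controlled loss. We also give an additive approximation scheme for the worst case on networks of bounded treewidth, which allows arbitrary entries and compressors on cycles.

## 1 Introduction

This work is concerned with gas networks that have to be protected against uncertain demands and uncertain pipe friction. A network is robust feasible if its pressure bounds hold for all parameters in a given uncertainty set. The pressures depend on these parameters through a nonlinear system of equations. Checking robust feasibility is therefore a global optimization problem.

Kuchlbauer, Liers and Stingl [KLS22] identify this adversarial problem as a main obstacle in nonlinear robust optimization. Their bundle method assumes that it can be solved to any requested precision. For gas networks they do so by mixed-integer linear relaxations, which account for much of their running time. This leaves open how much can be said about the worst case in polynomial time. It also leaves open how far the worst case can be from the scenario of largest demand and largest friction.

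We answer both questions for the following class. Let $h_v$ denote the *drop* at node $v$, that is, a reference value minus the squared pressure. A pipe $a=(u,v)$ with flow $q_a$ satisfies

$$h_v-h_u=\lambda_a q_a|q_a|^{r-1},\qquad r\ge1. \tag{1}$$

Gas corresponds to $r=2$, water to $r=1.852$, and resistor networks to $r=1$.

**Assumption 1.1** (supply networks). *All arcs of the graph $\mathcal G=(\mathcal V,\mathcal A)$ are pipes. Every node is connected to a set $B$ of entries, at which drops $b_v\ge0$ are prescribed and the injection is free. A scenario consists of demands $0\le d_v\le\bar d_v$ for $v\notin B$ and coefficients*

$$(1-\eta)\lambda^0_a\le\lambda_a\le(1+\eta)\lambda_a^0,$$

*where $\lambda^0>0$, $0<\eta<1$ and $\bar d\ne0$.*

The quantity that decides whether a common lower pressure bound holds robustly is

$$W:=\max_{(d,\lambda)}\ \max_{v\in\mathcal V}\ h_v(d,\lambda).$$

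We compare it with the largest drop $H$ in the reference scenario $(\bar d,\lambda^0)$. Let $F$ be the sum of the positive net injections at the entries in this scenario. If all $b_v$ are equal, then $F$ is the total demand. With natural logarithms, we set

$$L:=\log\frac{F}{\min\{\bar d_v\mid \bar d_v>0\}},\qquad \hat L:=L+\log(L+1)+3,\qquad \sigma:=\frac{\eta^2}{4(1-\eta)}.$$

Our first result, Theorem 3.1, is that every supply network satisfies

$$H\le W\le S\cdot H,\qquad S:=(1+\sigma)\Big(1+\sqrt{2\sigma\hat L}+\sigma\hat L\Big). \tag{2}$$

The safety factor $S$ is small for realistic data. Consider a single entry, the friction intervals $[\lambda,1.1\lambda]$ used in [KLS22], and consumers that each take at least $10^{-4}$ of the total. Then no scenario exceeds the drop at largest demand and largest friction by more than 9%.

Theorem 4.1 shows that (2) is essentially sharp. Theorem 4.3 shows that, for fixed rational $\eta$ and $r$, no polynomial-time algorithm improves on the order of $S$ unless P = NP. Assumption 1.1 excludes compressors inside the network and entries with prescribed injection. For the full model of [KLS22], which has both, Theorem 5.2 gives an additive approximation scheme when the treewidth is bounded.

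We now comment on earlier work. If only demands are uncertain and the entries absorb the imbalance, monotonicity identifies the worst case [VMC15]. This fails for the coefficients, a phenomenon related to Braess's paradox [CK93]. Aßmann et al. [ALSV18] treat uncertain coefficients exactly on trees and by semidefinite hierarchies on networks with cycles. The decomposition in [ALS19] reduces robust control without active elements on cycles to worst case evaluations. Exact evaluation is known to be hard for gas networks with uncertain supplies and demands [Thü22] and for resistor networks with interval data [HB93]. We are not aware of an earlier polynomial-time guarantee for uncertain friction on general meshed networks, or of a matching hardness result. Guarantees in the same spirit are known for uncertain linear matrix inequalities [BN02].

For $r=1$, the drop is an expected hitting time of a random walk. The closest results we know come from this area. Ding and Peres [DP13] and Hermon and Peres [HP18] showed that bounded changes of edge weights can increase mixing times by an unbounded factor, and that the optimal order of this factor is logarithmic. For the linear law and fixed $\eta$, a logarithm in (2) is thus to be expected. Our contributions are the nonlinear law, an explicit factor that tends to $1$ as $\eta\to0$, its sharp leading coefficient, and the hardness of improving on it. Our lower bounds use the idea, found in [Ben91; DP13], that small biases accumulate along a graph of exponential growth. We also separate layers by geometrically scaled resistances, as is done in [SM23].

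Section 2 collects the tools, and Section 3 proves (2). Section 4 contains the two lower bounds and Section 5 the applications. The more technical proofs are given in Appendix A.

## 2 Preliminaries

Parallel pipes are allowed. Let $\phi(t):=\operatorname{sign}(t)|t|^{1/r}$. For given coefficients and $u\in\mathbb R^{\mathcal V}$, the net inflow that (1) produces at $v$ is

$$I_v(u):=\sum_{a=\{v,w\}}\phi\Big(\frac{u_v-u_w}{\lambda_a}\Big).$$

The drops of a scenario solve $I_v(h)=d_v$ for $v\notin B$ and $h=b$ on $B$. They exist and are unique, as they minimize the strictly convex function

$$\sum_{a=(u,v)}\tfrac r{r+1}\lambda_a^{-1/r}|h_v-h_u|^{1+1/r}-\sum_{v\notin B}d_vh_v$$

subject to $h=b$ on $B$, see also [Col+78]. On bounded sets this function is strongly convex. For rational data, the ellipsoid method therefore computes $H$ to any relative precision in polynomial time.

We use two scaling rules. Replacing $u$ by $\alpha u+\beta$ multiplies all flows by $\phi(\alpha)$. Multiplying all coefficients by $\Lambda$ multiplies them by $\Lambda^{-1/r}$.

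**Lemma 2.1** (comparison principle). *Let $B\subseteq B'\subseteq\mathcal V$. If $u\le u'$ on $B'$ and $I_v(u)\le I_v(u')$ for all $v\notin B'$, then $u\le u'$.*

*Proof.* Suppose that $u-u'$ has a positive maximum. A maximizer $v$ lies outside $B'$, and each term of $I_v(u)$ is at least the corresponding term of $I_v(u')$. All these terms are therefore equal, so the neighbors of $v$ are maximizers too. Following a path to $B$ gives a contradiction. $\square$

Consequently, drops are nonnegative and increase with the demands. The largest drop is attained at an entry or at a node with positive demand.

The uncertainty enters the proof of (2) only through the next inequality.

**Lemma 2.2.** *For $|s-1|\le\eta$ and $x\in\mathbb R$, it holds that $(\phi(x/s)-1)(x-1)\ge-\sigma/r$.*

*Proof.* The product is negative only if $x$ lies between $s$ and $1$. If $s<x<1$, concavity gives $\phi(x/s)-1\le(x-s)/(rs)$. The absolute value of the product is then at most $(1-s)^2/(4rs)\le\sigma/r$. If $1<x<s$, then $1-\phi(x/s)\le\frac1r\log(s/x)\le(s-x)/r$, and the absolute value is at most $\eta^2/(4r)$. $\square$

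We further need two results from the literature.

**Proposition 2.3** ([Fei98]). *There is an $\alpha>0$ with the following property. Among 3-CNF formulas in which each variable occurs five times, it is NP-hard to distinguish satisfiable formulas from those for which every assignment violates at least a fraction $\alpha$ of the clauses.*

We call formulas of the second kind *far from satisfiable*.

**Proposition 2.4** ([Hof60]). *Let the two orientations $e,\bar e$ of each edge of a graph have capacities in $\mathbb R\cup\{\infty\}$ with $c_e+c_{\bar e}\ge0$. A circulation with $z_e=-z_{\bar e}$ and $z_e\le c_e$ exists if and only if the capacities of the edges leaving any node set have a nonnegative sum.*

## 3 A safety factor for supply networks

**Theorem 3.1.** *Under Assumption 1.1, it holds that $H\le W\le S\cdot H$, with $S$ as in (2).*

The proof tests the flow balances of two scenarios with an exponential function, as in elliptic regularity theory [Mos61]. The two test functions differ by a weight $\rho$ that depends on the reference drop. The decay of this weight compensates for the uncertainty on each pipe separately.

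*Proof.* The first inequality is trivial. Let $(h,q)$ be the reference state and $(h',q')$ the state of any scenario. By Lemma 2.1, we may assume that the latter also has demands $\bar d$. We have $0\le h\le H$, $H>0$ and $L\ge0$.

i) Choose $T_0>0$ and $T_1>T_0+H$, and set $\gamma:=1/(\sigma T_1)$. For $t\in[0,H]$, define

$$\rho(t):=\Big(\frac{T_1}{T_0+t}\Big)^{1/r},\qquad \Psi(t):=T_1\log\Big(1+\frac t{T_0}\Big).$$

Then

$$\rho>1,\qquad \Psi'=\rho^r,\qquad \rho'=-\frac{\sigma\gamma}{r}\rho^{r+1}. \tag{3}$$

Let $E:=\exp(\gamma\max\{0,h'-\Psi(h)\})$. Since $\Psi(t)\ge t$, we have $E=1$ on $B$. We write $\rho_v:=\rho(h_v)$.

ii) We claim that every pipe $a=(u,v)$ satisfies

$$q'_a(E_v-E_u)\ge q_a(\rho_vE_v-\rho_uE_u). \tag{4}$$

Interpolate $h$ and $h'$ linearly along the pipe, parametrized by $[0,1]$. Their slopes are $Y:=h_v-h_u$ and $X:=h'_v-h'_u$. The function $q'_aE-q_a\rho(h)E$ is Lipschitz continuous on $[0,1]$, and it suffices to show that its derivative is nonnegative almost everywhere.

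Almost everywhere on the set where $E=1$, the derivative equals $-\rho'(h)q_aY\ge0$. Where $E>1$, (3) shows that it equals

$$\gamma E\Big[(q'_a-\tilde q)(X-\tilde Y)+\frac\sigma r\,\tilde q\,\tilde Y\Big],\qquad \tilde q:=\rho(h)q_a,\quad \tilde Y:=\rho(h)^rY.$$

Note that $\tilde q=\phi(\tilde Y/\lambda_a^0)$. If $\tilde Y=0$, the bracket is $q'_aX\ge0$. Otherwise, let $x:=X/\tilde Y$ and $s:=\lambda_a/\lambda_a^0$, so that $q'_a/\tilde q=\phi(x/s)$. The bracket then equals

$$\tilde q\,\tilde Y\Big[(\phi(x/s)-1)(x-1)+\frac\sigma r\Big],$$

which is nonnegative by Lemma 2.2. This proves (4).

iii) Let $J_v$ be the net injection at $v\in B$ in the reference scenario. We sum (4) over all pipes and apply flow conservation to the functions $E-1$ and $\rho E-1$. As $E-1$ vanishes on $B$, the unknown injections of the second scenario drop out:

$$\sum_{v\notin B}\bar d_v(E_v-1)\ \ge\ \sum_{v\notin B}\bar d_v(\rho_vE_v-1)-\sum_{v\in B}J_v(\rho_v-1).$$

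Hence

$$\sum_{v\notin B}\bar d_v(\rho_v-1)E_v\le F\,(\rho(0)-1).$$

All terms on the left are nonnegative. Every node with $\bar d_v>0$ therefore satisfies

$$h'_v\le\Psi(h_v)+\sigma T_1\log\frac{F\,(\rho(0)-1)}{\bar d_v\,(\rho(h_v)-1)}. \tag{5}$$

The right-hand side increases with $h_v$, so we may replace $h_v$ by $H$.

iv) We now choose the parameters. Let

$$n:=2L+2,\quad c:=1+\tfrac1n,\quad t:=\sigma(L+\log(n+1)),\quad z:=\sqrt{2t}+t,$$

and set $T_0:=H/z$ and $T_1:=T_0(1+cz)$. Then $T_1-T_0=cH>H$. Concavity of $x\mapsto x^{1/r}$ gives

$$\frac{\rho(0)-1}{\rho(H)-1}\le\frac{\rho(0)^r-1}{\rho(H)^r-1}=(n+1)(1+z).$$

Moreover, $\log(1+z)\le\sqrt{2t}$. Thus (5) yields

$$h'_v\le T_1\big[(1+\sigma)\log(1+z)+t\big]\le(1+\sigma)T_1z=(1+\sigma)(1+cz)H.$$

Since $cz\le\sqrt{2c^2t}+c^2t$, it remains to check that $c^2t\le\sigma\hat L$. We use $c^2\le1+5/(2n)$ and $\log x\le1+x/e^2$ to obtain

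$$c^2\big(L+\log(2L+3)\big)\le L+\log(2L+3)+\tfrac54(1+3e^{-2})\le\hat L.$$

So $h'_v\le SH$ at all nodes with positive demand. At entries, $h'_v=b_v\le H$. By Lemma 2.1, the maximum of $h'$ is attained at one of these nodes. $\square$

**Remark 3.2.** Inequality (5) bounds the drop at each consumer separately, for any admissible $T_0$ and $T_1$. It can therefore also certify node-dependent pressure bounds.

**Example 3.3.** The intervals $[\lambda,1.1\lambda]$ correspond to $\eta=1/21$ and $\sigma=1/1680$. For $L\le\log10^4$, we obtain $S<1.141$. If all $b_v$ vanish, the scenario of largest demand and largest friction has the largest drop $(1+\eta)H$, and $S/(1+\eta)<1.09$.

## 4 Optimality of the safety factor

### 4.1 Sharpness

In a tree with one entry at drop zero, $W=(1+\eta)H$. On meshed networks, the dependence on $L$ is unavoidable. We prove the following in Appendix A.1.

**Theorem 4.1.** *Let $r\ge1$.*

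1. *For every $\eta\in(0,1)$, there are planar supply networks with a single entry and arbitrarily large $L$ such that $W\ge\frac14\eta^2(1-\eta^2)\,L\cdot H$.*
2. *For every $\eta\in(0,1/12]$, there are supply networks with $(N^2-1)\log2\le L\le N^2$, for each integer $N\ge2$, such that $W\ge(1+\frac18\eta\sqrt L)\,H$.*

As $L\to\infty$, we have $S/L\to\sigma(1+\sigma)=\frac14\eta^2(1+O(\eta))$. The coefficient of $L$ in (2) is thus sharp up to a factor $1+O(\eta)$. For $\eta=1/21$, the upper and the lower coefficient differ by less than 6%.

### 4.2 Hardness of approximation

Theorem 4.1 does not exclude that a better algorithm recognizes the networks on which $W$ is much larger than $H$. We now show that this is NP-hard. An algorithm approximates $W$ within a factor $\beta$ if it returns a number in $[W,\beta W]$.

The building block is a pressure divider whose worst-case ratio depends on the satisfiability of a formula. Its construction is given in Appendix A.2.

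**Lemma 4.2.** *Fix rational $r\ge1$ and $\eta\in(0,1)$. There are constants $0<\theta_0<\theta_1<1$ and $j,C>0$ with the following property. From a formula as in Proposition 2.3 with $m$ clauses, one can construct in polynomial time a connected network, called a switch, with $\Theta(m)$ nodes and pipes, no demands, and three terminals $\mathrm{hi},\mathrm{lo},\mathrm{out}$. Its coefficients are ratios of integers bounded by a polynomial in $m$. If the drops $h_{\rm hi}=1$, $h_{\rm lo}=0$ and $h_{\rm out}\in[0,1]$ are prescribed, then:*

1. *In every scenario, the net inflow at each terminal is at most $C$ in absolute value.*
2. *If the formula is far from satisfiable and $h_{\rm out}\ge\theta_0$, the net inflow at $\mathrm{out}$ is at least $j$ in every scenario.*
3. *If the formula is satisfiable, there is a scenario in which the net inflow at $\mathrm{out}$ is at most $-j$ whenever $h_{\rm out}\le\theta_1$.*

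**Theorem 4.3.** *Fix rational $r\ge1$ and $\eta\in(0,1)$. There is a $c=c(r,\eta)>0$ such that it is NP-hard to approximate $W$ within the factor $cL$. This holds on a class of supply networks with a single entry, polynomially bounded data and $L=\Theta(\log|\mathcal V|)$. For data in binary encoding, approximation within $|\mathcal V|^{1/2-\varepsilon}$ is NP-hard for every $\varepsilon>0$.*

*Proof.* i) Choose positive integers $U,U'$ with

$$\theta_0<\frac{U'}{U+U'}<\theta_1.$$

Let $K$ be a positive integer. We take nodes $(i,k)$ with $-K-U'\le i\le U$ and $0\le k\le K$. Those with $k=0$ or $i\le-K$ are entries with drop zero. They can be merged into a single entry without changing the state. For each $k\ge1$, we add the following elements:

- For $-K<i\le0$, a switch with $\mathrm{out}=(i,k)$, $\mathrm{hi}=(i+U,k-1)$ and $\mathrm{lo}=(i-U',k-1)$. Its coefficients are multiplied by $\nu^{-rk}$.
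- For $1\le i\le U$, a pipe from $(0,k-1)$ to $(i,k)$ with $\lambda^0=\nu^{-rk}$, and the demand $d^*\nu^k$ at $(i,k)$.

The constants $d^*,\nu>0$ are chosen below, with $d^*$, $\nu$ and $\nu^r$ rational. Each non-entry node $(i,k)$ has one element of its own and is a terminal of at most $U+2$ elements of column $k+1$.

We will prescribe functions $u$ on the nodes $(i,k)$. In a given scenario, we extend them into each switch by solving its equations with the terminal drops fixed. Then $I_v(u)=0$ at the inner nodes of the switches.

ii) Suppose that the formula is far from satisfiable, and consider any scenario. Let $u(i,k):=e^{\delta i}$. At each switch,

$$\frac{u_{\rm out}-u_{\rm lo}}{u_{\rm hi}-u_{\rm lo}}=\frac{1-e^{-\delta U'}}{e^{\delta U}-e^{-\delta U'}}.$$

This ratio tends to $U'/(U+U')$ as $\delta\to0$. We fix $\delta>0$ such that it is at least $\theta_0$, and we fix $d^*\le\frac12\phi\big((e^\delta-1)/(1+\eta)\big)$.

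By Lemma 4.2 and scaling, the switch of a node $(i,k)$ with $i\le0$ contributes at least $c_1\nu^ke^{\delta i/r}$ to its inflow. The pipe of a node with $i\ge1$ contributes at least $2d^*\nu^k$. The elements of column $k+1$ change the inflow by at most $C_1\nu^{k+1}e^{\delta i/r}$. Here $c_1,C_1>0$ do not depend on $\nu$, $K$ or the formula.

For small $\nu$, we thus have $I_v(u)\ge\bar d_v$ at all non-entry nodes. As $u\ge0$ at the entries, Lemma 2.1 gives $h\le u\le e^{\delta U}$. Hence $W\le e^{\delta U}$.

iii) Suppose that the formula is satisfiable, and use the scenario from Lemma 4.2, 3., in every switch. Fix $\varepsilon_1\in(0,1]$ with $(U'+\varepsilon_1)/(U+U')\le\theta_1$, and let

$$u(i,k):=\tau\,(i-U+\varepsilon_1k).$$

We fix $\tau>0$ such that $\phi\big(\tau(U+1)/(1-\eta)\big)\le d^*/2$. The switch of a node with $i\le0$ now contributes at most $-j\nu^k\phi(\tau(U+U'))$ to its inflow. The pipe of a node with $i\ge1$ contributes at most $d^*\nu^k/2$. Column $k+1$ changes the inflow by at most $C_2\nu^{k+1}$, with a constant $C_2$.

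For small $\nu$, we have $I_v(u)\le\bar d_v$ at all non-entry nodes. As $u\le0$ at the entries, Lemma 2.1 gives $W\ge u(U,K)=\tau\varepsilon_1K$.

iv) Fix $\nu<1$ small enough for both ii) and iii). The two bounds on $W$ differ by a factor $\Omega(K)$. Moreover, $L=K\log(1/\nu)+O(1)$ and $|\mathcal V|=\Theta(mK^2)$. The choice $K=\lceil\log m\rceil$ gives polynomially bounded data and proves the first claim. The choice $K=m^\ell$, with a large fixed integer $\ell$, proves the second. $\square$

For fixed $\eta$, we have $S=O(1+L)$. Theorems 3.1 and 4.3 thus determine the approximability of $W$ in terms of $L$, up to a factor that depends only on $\eta$ and $r$.

## 5 Applications

### 5.1 Robust network design

Let $\mathcal X$ be any set of designs, for example choices of topology and diameters. Suppose that each design yields a supply network with $b=0$ and the same demands $\bar d$. Then $S$ is the same for all designs. Given a bound $T$ on the drop, define

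$$\mathcal X_{\rm nom}(T):=\{x\mid H(x)\le T\},\qquad \mathcal X_{\rm rob}(T):=\{x\mid W(x)\le T\}.$$

**Corollary 5.1.** *It holds that*

$$\mathcal X_{\rm nom}(T/S)\subseteq\mathcal X_{\rm rob}(T)\subseteq\mathcal X_{\rm nom}(T/(1+\eta)).$$

*Suppose in addition that $\mathcal X$ is closed under scaling of $\lambda^0$, and that the cost is nonnegative and homogeneous of degree $-\beta$ in $\lambda^0$, with $\beta>0$. Then a cheapest design in $\mathcal X_{\rm nom}(T/S)$ is robust feasible and costs at most $(S/(1+\eta))^\beta$ times the robust optimum.*

*Proof.* The inclusions follow from $(1+\eta)H\le W\le SH$. Multiplying the coefficients of a robust feasible design by $(1+\eta)/S$ moves it into $\mathcal X_{\rm nom}(T/S)$. This multiplies its cost by $(S/(1+\eta))^\beta$. $\square$

If costs are proportional to diameters and $\lambda^0$ is proportional to their inverse fifth power, then $\beta=1/5$. With the data of Example 3.3, the loss is below 2%.

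### 5.2 The worst case on networks of bounded treewidth

We now turn to the full model of [KLS22]. The graph is connected and has a root $o$ with $h_o=0$. Besides pipes, it has active elements $a=(u,v)$ with given settings $h_u-h_v=\Delta_a$. They may lie on cycles, but no cycle consists of active elements only. Demands may have either sign, and flow conservation holds at all nodes. The uncertainty set is

$$\mathcal U=\Big\{(d,\lambda)\ \Big|\ \underline d\le d\le\bar d,\ \ \sum_vd_v=0,\ \ \underline\lambda\le\lambda\le\bar\lambda\Big\}\ne\emptyset,$$

with $\underline\lambda>0$. Each scenario has a unique state [Col+78; ALS19]. The adversary maximizes the total violation

$$\operatorname{viol}(h):=\sum_v\max\{0,\ \underline h_v-h_v,\ h_v-\bar h_v\}.$$

**Theorem 5.2.** *Fix an integer $\kappa$ and a rational $r\ge1$. Let a network of treewidth at most $\kappa$ with rational data be given, together with a number $R$ such that $|h_v|\le R$ in all scenarios. For $\varepsilon\in(0,R]$, one can compute a scenario in $\mathcal U$ whose total violation is within $\varepsilon$ of the maximum. The running time is polynomial in the input length and in $R/\varepsilon$.*

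The proof is in Appendix A.3. On such networks, the theorem supplies the approximate maximizers that the bundle method of [KLS22] requires. Bienstock and Muñoz [BM18] approximate polynomial network problems of bounded treewidth up to a constraint violation that scales with the coefficients. Here the error is measured in the true pressures of an admissible scenario, although demands and coefficients may range over exponentially many orders of magnitude.

## 6 Conclusion

In supply networks, one simulation and an explicit safety factor give a safe replacement for the worst case evaluation. The leading coefficient of the factor is nearly sharp. For a fixed tolerance, its order cannot be improved in polynomial time unless P = NP. Bounded treewidth permits arbitrary precision, also with compressors on cycles.

Some questions remain. We have not determined how the constant in Theorem 4.3 depends on $\eta$. The networks in its proof are not planar, so better approximations may exist in the planar case. Finally, Theorem 3.1 does not cover compressors inside the network, and the algorithm of Theorem 5.2 is not intended for practical use.

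## A Proofs of the results from Sections 4 and 5

### A.1 Proof of Theorem 4.1

Both parts use the same lattice. Fix numbers $0=t_0<\dots<t_N$ and weights $w_k=e^{-\nu k}$ with $\nu>0$. The nodes are $(i,k)$ with $0\le i\le N$ and $0\le k\le K$. Row $i=0$ consists of entries with drop zero. For $i,k\ge1$, there are a *rising* pipe from $(i-1,k-1)$ to $(i,k)$ and a *falling* pipe from $(i-1,k)$ to $(i,k-1)$. Both have

$$\lambda^0=Y_i/w_k^r,\qquad Y_i:=t_i-t_{i-1}.$$

The drops $h(i,k)=t_i$ send the flow $w_k$ through both pipes, and this flow is conserved in rows $0<i<N$. We define the demands in row $N$ as the resulting inflows. Then $h$ is the reference state, $H=t_N$, $F=2\sum_{k=1}^Kw_k$, and the smallest positive demand is $w_K$.

We consider the scenario with $\lambda=(1+\eta)\lambda^0$ on rising pipes and $\lambda=(1-\eta)\lambda^0$ on falling pipes. If a function $u$ increases by $X$ along a pipe with $\lambda=s\lambda^0$, it induces the flow $w_k\,\phi(X/(sY_i))$. A node $(i,k)$ with $0<i<N$ and $0<k<K$ receives a rising pipe of weight $w_k$ and a falling pipe of weight $w_{k+1}$. It emits a rising pipe of weight $w_{k+1}$ and a falling pipe of weight $w_k$. In column $K$, the two pipes of weight $w_{k+1}$ are absent.

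**1.** Let

$$P:=\Big(\frac{1+\eta/2}{1+\eta}\Big)^{1/r}<M:=\Big(\frac{1-\eta/2}{1-\eta}\Big)^{1/r},$$

and define $\delta,\tau>0$ by

$$e^{\delta/r}=\frac{M+e^{-\nu}P}{P+e^{-\nu}M},\qquad \Big(\frac{\tau}{1-e^{-\delta}}\Big)^{1/r}=\frac{1+e^{-\nu}}{P+e^{-\nu}M}. \tag{6}$$

Take $N=K$ and $t_i=e^{\delta(i-N)}-e^{-\delta N}$. Then $H<1$, $Y_{i+1}=e^\delta Y_i$ and $Y_N=1-e^{-\delta}$. Let

$$u(i,k):=\tau(i-N)+\tau\eta k/2.$$

Under $u$, a rising pipe carries $w_k(\tau/Y_i)^{1/r}P$ and a falling pipe carries $w_k(\tau/Y_i)^{1/r}M$.

For $0<k<K$, the first equation in (6) gives $I_v(u)=0$ in rows $0<i<N$, and the second gives $I_v(u)=\bar d_v$ in row $N$. In column $K$, we have $I_v(u)\le\bar d_v$, because $e^{\delta/r}\le M/P$ and $P\le M$. On row $0$ and column $0$, we have $u\le0$, while the true drops are nonnegative. Lemma 2.1 yields $W\ge u(N,K)=\tau\eta K/2$.

As $\nu\to0$, (6) shows that

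$$\frac\delta\nu\to r\,\frac{M-P}{M+P}\ge\frac{M^r-P^r}{M^r+P^r}=\frac{\eta}{2-\eta^2},\qquad \frac\tau\delta\to\Big(\frac2{P+M}\Big)^r\ge\frac{2}{P^r+M^r}=\frac{1-\eta^2}{1-\eta^2/2}.$$

The first inequality is $r\tanh(x/r)\ge\tanh x$ for $x\ge0$, and the second follows from convexity. For small fixed $\nu$, we therefore have

$$\frac{\tau\eta}{2\nu}>\frac14\eta^2(1-\eta^2).$$

Since $L=\nu K+O(1)$ as $K\to\infty$, the bound follows for all large $K$. The two parity classes of $i+k$ form disjoint pieces of the square grid, with row $0$ on the outer face. Merging row $0$ thus gives a planar network with one entry.

**2.** Take $t_i=i$, $w_k=2^{-k}$ and $K=N^2$. We also declare the nodes $(i,0)$ to be entries, with drop $i$. This changes neither the reference state nor $F$. We have $H=N$ and $(K-1)\log2\le L\le(K+1)\log2\le N^2$. Let

$$u(i,k):=i+\frac\eta8\cdot\frac kK\,i(2N-i).$$

This function agrees with the prescribed drops at all entries. Along each pipe incident to $(i,k)$, its increment differs by at most $\beta:=\eta/4$ from

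$$X_0:=1+\frac\eta4\cdot\frac kK(N-i)\ge1.$$

Now let $P:=(1+\eta)^{-1/r}$ and $M:=(1-\eta)^{-1/r}$. At a node with $0<i<N$ and $0<k<K$, the inflow is at most the outflow provided that

$$(1+\beta)^{1/r}(2P+M)\le(1-\beta)^{1/r}(P+2M). \tag{7}$$

This inequality holds because

$$\log\frac{P+2M}{2P+M}\ge\frac23\cdot\frac{M-P}{M+P}\ge\frac{2\eta}{3r}\ge\frac1r\log\frac{1+\beta}{1-\beta}.$$

As $(P+2M)/(2P+M)\le M/P$, (7) also covers column $K$.

In row $N$, we have $X_0=1$. For $0<k<K$, concavity bounds the ratio of inflow to demand by

$$(1+\beta)^{1/r}\,\frac{2P+M}3\le\Big(\frac{(1+\eta/4)(1-\eta/3)}{1-\eta^2}\Big)^{1/r}\le1,$$

where we used $\eta\le1/12$. At $(N,K)$, the ratio is at most $(1+\beta)^{1/r}P\le1$. Lemma 2.1 gives $W\ge u(N,K)=(1+\eta N/8)H$, and $N\ge\sqrt L$. $\square$

### A.2 Proof of Lemma 4.2

A *divider* is a path of pipes between two existing nodes, with new inner nodes. If no flow is withdrawn at its inner nodes, all its pipes carry the same flow. For every $r$, the inner drops then interpolate the end drops linearly in the accumulated coefficient. We build the switch from dividers. The *ideal* drops are those obtained by applying this interpolation to one divider after the other. We write $s_a=\lambda_a/\lambda_a^0$.

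i) For each variable, add a divider $\mathrm{lo},x,x',\mathrm{hi}$ with three equal reference coefficients. The ideal drops are

$$h_x=\frac{s_1}{s_1+s_2+s_3},\qquad h_{x'}=\frac{s_1+s_2}{s_1+s_2+s_3}.$$

The maximum of $h_x$ is $\theta^*:=(1+\eta)/(3-\eta)$, and it requires $s_2=1-\eta$. The maximum of $h_{x'}$ is $2(1+\eta)/(3+\eta)$, and it requires $s_2=1+\eta$.

Add a second divider $\mathrm{lo},\bar x,x'$ with reference coefficients $(3+\eta)/(3+3\eta)$ and $1$. The largest value of $h_{\bar x}/h_{x'}$ is then $(3+\eta)/(6-2\eta)$. So $h_{\bar x}$ also has the maximum $\theta^*$, which requires $s_2=1+\eta$. By compactness, there is a $g\in(0,\theta^*]$ such that

$$\min\{h_x,h_{\bar x}\}\le\theta^*-g\quad\text{in every scenario.} \tag{8}$$

The nodes $x$ and $\bar x$ represent the two literals. Choose $g'\in(0,g/4]$ with

$$\phi\Big(\frac{2g'}{1-\eta}\Big)\le\frac\alpha2\,\phi\Big(\frac{g}{2(1+\eta)}\Big), \tag{9}$$

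and set $\theta_0:=\theta^*-g'$, $\theta_1:=\theta^*-g'/2$ and $\varepsilon:=g'/8$.

ii) We next build a disjunction of two nodes $p,p'$. Fix an odd $n$ with $e^{-n\eta^2/2}\le\varepsilon/2$. Write down a row of $n+1$ positions, the first half occupied by $p$ and the second half by $p'$. Join each two adjacent positions by a divider of two equal pipes. The inner nodes form the next row. After $n$ steps, a single apex remains.

The ideal drop of the apex is always a convex combination of $h_p$ and $h_{p'}$. If all left pipes have $s=1-\eta$ and all right pipes have $s=1+\eta$, the weight of $p'$ is

$$\mathbb P\big[\mathrm{Bin}(n,(1-\eta)/2)>n/2\big]\le e^{-n\eta^2/2},$$

by Hoeffding's inequality. The mirrored scenario does the same for $p$.

Two such arrays combine the three literals of clause $l$ into a node $y_l$. Its ideal drop never exceeds the largest ideal drop of its literals. If the formula is satisfiable, there is a scenario in which all true literals have ideal drop $\theta^*$ and all $y_l$ have ideal drop at least $\theta^*-\varepsilon$. We finally join each $y_l$ to $\mathrm{out}$ by a pipe with reference coefficient $1$.

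iii) Arrange the dividers in layers $1,\dots,D-1$, such that the ends of each divider are terminals or belong to earlier layers. The pipes to $\mathrm{out}$ form layer $D$. The number $D$ is a constant. Multiply the coefficients in layer $\ell$ by $\zeta^{-\ell}$, for a small rational $\zeta>0$.

By Lemma 2.1, all actual drops lie in $[0,1]$. Flows in layer $\ell$ are therefore $O(\zeta^{\ell/r})$. Each inner node meets a bounded number of pipes from later layers, since each variable occurs five times. After division by $\zeta^{\ell/r}$, the flows in the pipes of a divider of layer $\ell$ are bounded and differ from each other by $O(\zeta^{1/r})$.

The inner drops of the divider thus differ from the interpolation of its actual end drops by $o(1)$ as $\zeta\to0$. This estimate is uniform in the formula, the scenario and $h_{\rm out}$. Interpolation does not increase errors, and there are only $D$ layers. We can hence fix $\zeta$ such that the actual drops at all inner nodes are within $\varepsilon$ of the ideal ones.

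iv) The net inflow at $\mathrm{out}$ is

$$\zeta^{D/r}\sum_{l=1}^m\phi\Big(\frac{h_{\rm out}-h_{y_l}}{s_l}\Big).$$

Let the formula be far from satisfiable, and fix a scenario. Call a variable true if its ideal drop $h_x$ exceeds $\theta^*-g$. By (8), every false literal has ideal drop at most $\theta^*-g$. So at least $\alpha m$ clauses have actual drop $h_{y_l}\le\theta^*-g+\varepsilon$, and all have $h_{y_l}\le\theta^*+\varepsilon$. For $h_{\rm out}\ge\theta_0$, (9) shows that the sum is at least

$$\frac{\alpha m}2\,\phi\Big(\frac g{2(1+\eta)}\Big).$$

If the formula is satisfiable, the scenario from ii) gives $h_{y_l}\ge\theta^*-2\varepsilon$ for all $l$. For $h_{\rm out}\le\theta_1$, the sum is then at most $-m\,\phi\big(g'/(4+4\eta)\big)$.

In all cases, the flows at the terminals are $O(m)$. Multiplying all coefficients by $\lceil m^r\rceil$ divides all flows by a number in $[m,2m]$, which proves the three claims. $\square$

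### A.3 Proof of Theorem 5.2

Let $n:=|\mathcal V|$ and $\delta:=R/\lceil5n^2R/\varepsilon\rceil$. We search over grid vectors $p\in(\delta\mathbb Z\cap[-R,R])^{\mathcal V}$ with $p_o=0$. We call $p$ *$\tau$-feasible* if there are a scenario and a flow $q$ that meets its demands such that $(p,q)$ satisfies every arc equation up to an error $\tau$.

i) Let $p$ be $\tau$-feasible, and let $(h,q^*)$ be the exact state of the same scenario. We claim that $|p_v-h_v|\le n\tau$ for all $v$.

Consider a nonempty proper superlevel set of $p-h$. The flows $q$ and $q^*$ have the same net inflow into this set. Hence some arc, oriented into the set, has $q_a\le q_a^*$. Along this arc, $p-h$ increases by at most $\tau$. Consecutive values of $p-h$ thus differ by at most $\tau$, and the claim follows from $p_o=h_o$.

Rounding the drops of a worst scenario gives a $\delta$-feasible vector. It therefore suffices to find a $4\delta$-feasible vector, together with its scenario, whose violation is at least that of every $\delta$-feasible vector. The total loss is then at most $n\delta/2+4n^2\delta\le\varepsilon$.

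ii) For an oriented pipe $e=(u,v)$, let

$$t_e:=p_v-p_u,\qquad Q_e(t):=\max_{\underline\lambda_e\le\lambda\le\bar\lambda_e}\phi(t/\lambda),\qquad \omega_e:=(R/\bar\lambda_e)^{1/r}.$$

The pipe equation holds up to $\tau$ for some admissible coefficient if and only if $q_e\le Q_e(t_e+\tau)$ for both orientations. On $[-4R,4R]$, we have $Q_e\ge-4\omega_e$, and the slope of $Q_e$ is at least $\omega_e/(4rR)$.

Fix a rational balanced demand $d^0$ within the bounds. The state of $(d^0,\bar\lambda)$ has $|q_e|\le2\omega_e$ on all pipes. Linear programming thus gives a rational flow $q^0$ that meets $d^0$ and has $|q^0_e|\le3\omega_e$. For each oriented pipe and each grid value of $t_e$, choose a rational $c_e$ with

$$Q_e(t_e+\delta)\le q_e^0+c_e\le Q_e(t_e+2\delta).$$

Then $c_e\ge-7\omega_e$ and $c_e+c_{\bar e}\ge0$.

Add a node $\star$ and an edge from each $v$ to $\star$ that carries $d_v-d_v^0$. Its two orientations get the nonnegative capacities $\bar d_v-d^0_v$ and $d^0_v-\underline d_v$. Active elements get infinite capacity in both directions. All finite capacities can be taken as multiples of $1/Z$, for an integer $Z$ of polynomial length.

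If $p$ is $\delta$-feasible, then $(q-q^0,d-d^0)$ is a circulation within these capacities. All cuts then have a nonnegative sum.

iii) Let $\gamma:=\delta/(56rR)$. Suppose that $p$ satisfies the equations of the active elements up to $\delta$, and that every cut of finite capacity satisfies

$$\sum_ec_e+\gamma\sum_e|c_e|\ge0. \tag{10}$$

Multiply all negative capacities by $1-2\gamma$. By (10), all cuts now have a nonnegative sum, so Proposition 2.4 gives a circulation. Only pipe capacities have changed, each by at most

$$14\gamma\omega_e=\frac{\delta\omega_e}{4rR}\le Q_e(t_e+3\delta)-Q_e(t_e+2\delta).$$

Hence $p$ is $3\delta$-feasible. We compute a rational circulation by linear programming and then choose rational coefficients with residual at most $4\delta$. This yields the required scenario.

iv) It remains to optimize over $p$. The extended graph has treewidth at most $\kappa+1$. We compute a nice tree decomposition in which each edge is introduced once [Cyg+15]. We add capacities along this decomposition in floating-point arithmetic. After each addition, we round up to the next number of the form $i2^l/Z$, with integers $|i|\le2^\beta$ and $l\ge0$. Infinite values are kept.

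This rounding is monotone and has relative error at most $2^{1-\beta}$. If there are $J$ additions in total, we can choose $2^\beta=O(J/\gamma)$ such that the computed sum of every cut lies between $\sum c_e$ and $\sum c_e+\gamma\sum|c_e|$. Only polynomially many floating-point values occur.

A state of the dynamic program consists of the values of $p$ on a bag and a table. For each subset $X$ of the bag, the table contains the smallest computed partial cut sum over all node sets that meet the bag in $X$. The tables are updated as follows:

- Introducing a node copies entries.
- Introducing an edge adds its contribution. For an active element, we also check its equation up to $\delta$.
- Forgetting a node takes minima.
- Joining two subtrees adds entries.

Since rounding is monotone, it commutes with these minima. For each state, we keep one partial vector $p$ with the largest violation on the forgotten nodes. A table has at most $2^{\kappa+2}$ entries, so the number of states is polynomial.

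At the root, we take the best vector whose smallest computed cut sum is nonnegative. By ii), every $\delta$-feasible vector passes this test. Every vector that passes satisfies (10). Parts iii) and i) complete the proof. $\square$
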